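# Burst-Independent Performance Bounds for Weighted Round-Robin Schedulers under Independent Stationary Cross-Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted round robin (WRR) and its interleaved variant (IWRR) guarantee each of $n$ comparable flows about $1/n$ of a link. Burst constraints on the cross-traffic improve this guarantee [CNS22], but the gain fades as the bursts grow. We show that no burst constraint is needed if the cross-flows are independent and stationary and a violation probability $\varepsilon$ is accepted. At a constant-rate link with mean cross-load $\rho<1$, the flow of interest then receives a strict rate-latency service curve with a rate of order $1/\ln(1/\varepsilon)$, regardless of the number of cross-flows and of their burstiness.

If each flow has a fixed packet size, a flow with the largest quantum obtains the fraction $(1-o(1))(\rho-1-\ln\rho)/\ln(1/\varepsilon)$ of the link as $\varepsilon\to0$. This constant is optimal already for plain round robin. For variable packet sizes, the same order holds at every $\rho<1$, with a very small constant that depends on $\rho$ and the packet size range. Both guarantees extend to feed-forward networks of equal-rate links in which each flow keeps its weight, with constants that depend on the depth and size of the network. There, independence is required only at the sources.

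## 1 Introduction

Round-robin schedulers isolate flows from each other at little cost. Under weighted round robin (WRR) [KSC91], flow $f_j$ may send $w_j$ packets per round. Interleaved WRR (IWRR) spreads these packets over the round, and deficit round robin (DRR) [SV95] counts bits instead of packets.

Network calculus [LBT01, BBLC18] expresses this isolation by leftover service curves. Without knowledge of the cross-traffic, the best strict curves for WRR and IWRR are known [TLBB21]. Their rate is about $C/n$ when $n$ comparable flows share a link of rate $C$.

Constantin, Nikolaus and Schmitt [CNS22] pointed out that constrained cross-flows cannot all stay backlogged for long, and sought a larger, traffic-aware residual rate. Their argument was incomplete for variable packet sizes, and was repaired in an erratum [CNS-E] and by Bouillard [Bou]. Every deterministic analysis has the same limit, however. If the cross-flows may send large bursts, these may coincide, and the share $C/n$ is then all that can be promised for a long time.

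This raises the question of how little must be known about the cross-traffic to obtain a residual rate that does not vanish as $n$ grows. We show that *for independent stationary cross-flows, the mean load suffices*. We assume no arrival curve, peak rate, second moment or mixing condition. The flow of interest is arbitrary and may even depend on the cross-traffic. With
$$I(\rho):=\rho-1-\ln\rho,$$
our results for constant-rate links with cross-load $\rho<1$ are as follows.

- For (I)WRR with a fixed packet size per flow, and for DRR, a flow with the largest quantum is guaranteed the rate $(1-o(1))\,C\,I(\rho)/\ln(1/\varepsilon)$ with violation probability $\varepsilon$. The bound is explicit, and for plain round robin no asymptotically larger rate is possible (Theorems 9 and 10).
- For (I)WRR with variable packet sizes, a rate of the same order holds at every $\rho<1$. Here our constant is far too small for practical use (Theorem 11).
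- Both guarantees hold end to end in feed-forward networks with equal link rates and route-wide weights, although the flows become dependent inside the network (Theorem 14).

Section 2 gives the background, and Section 3 reviews earlier work and introduces our approach. Section 4 contains the results and their proofs. Section 5 evaluates them numerically, and Section 6 concludes.

## 2 Network Calculus Background

All servers are lossless, work-conserving with constant rate $C$, FIFO within each flow, and empty at time $0$. Packets arrive instantaneously, with finitely many in each bounded interval.

We write $A_j(t)$ for the data of flow $f_j$ that arrive in $[0,t)$, and $D_j(t)$ for the data transmitted by time $t$. Thus $A_j$ is left-continuous and $D_j$ is continuous. Cumulative functions vanish for $t\le0$, and $F(s,t):=F(t)-F(s)$. The flow is *backlogged* in $(s,t]$ if $D_j<A_j$ throughout this interval. We use $A\otimes\beta\,(t):=\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}$ and $\beta_{R,T}(t):=R[t-T]^+$. The flow of interest is $f_i$, and all other flows are cross-flows.

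**Definition 1 (Stochastic Service Curves, cf. [BLP06]).** A function $\beta$ is an *$\varepsilon$-service curve* for $f_i$ if, for each $t$, we have $D_i(t)\ge A_i\otimes\beta\,(t)$ with probability at least $1-\varepsilon$. It is an *$\varepsilon$-strict service curve* if, for each $t$, with probability at least $1-\varepsilon$, we have $D_i(s,t)\ge\beta(t-s)$ for all backlogged periods $(s,t]$ of $f_i$ simultaneously.

The second property implies the first. Applying the first at time $t+T+b/R$ gives the usual delay bound.

**Theorem 2 (Delay Bound).** *Let $A_i(s,t)\le b+r(t-s)$ for all $s\le t$, and let $\beta_{R,T}$ with $R\ge r$ be an $\varepsilon$-service curve. Then, for each fixed $t$, the virtual delay $\inf\{x\ge0: A_i(t)\le D_i(t+x)\}$ exceeds $T+b/R$ with probability at most $\varepsilon$.*

The following assumption is in force throughout.

**Definition 3 (Independent Stationary Cross-Traffic).** The source of each cross-flow is a stationary point process on $\mathbb R$ of finite intensity, marked with packet sizes. Batches are allowed. These sources are mutually independent, and the packets they generate from time $0$ on enter the system.

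We write $A_j[s,t)$ for the data generated in $[s,t)$, also when $s<0$. For a measure $\mu$ on $\mathbb R$, let
$$\mu^*(t):=\sup_{s<t}\frac{\mu[s,t)}{t-s}.$$
For a nonnegative process $X$, the function $X^*$ refers to the measure $X(u)\,du$. For a set $\mathcal B\subset\mathbb R$, the function $\mathcal B^*$ refers to its indicator. Note that $\{t:\mathcal B^*(t)>y\}$ is open. We need the following form of Wiener's maximal ergodic theorem [Wie39].

**Lemma 4 (Maximal Inequality).** *A stationary random measure $\mu$ satisfies $\mathbb P(\mu^*(t)\ge y)\le\mathbb E\,\mu[0,1)/y$ for all $y>0$.*

*Proof.* From time $0$ on, feed $\mu$ into a queue of rate $y'<y$. Its expected backlogged time in $[0,L']$ is at most $L'\,\mathbb E\mu[0,1)/y'$. It is backlogged at $u\ge L$ whenever $\mu[s,u)>y'(u-s)$ for some $s\in[u-L,u)$, and the probability of this event does not depend on $u$. Let $L'\to\infty$, then $L\to\infty$, and then $y'\uparrow y$. ∎

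## 3 State of the Art on (I)WRR and a Way Around Burst Constraints

### 3.1 Basics on (I)WRR

Let the packet sizes of $f_j$ lie in $[l_j^{\min},l_j^{\max}]$ with $l_j^{\min}>0$. Besides data units, we measure traffic in *quanta*. We write $a_j$ and $d_j$ for $A_j$ and $D_j$ in this unit, counting a packet in transmission proportionally.

- Under (I)WRR, a packet of $f_j$ counts as $1/w_j$ quanta. One quantum holds between $q_j^{\min}:=w_jl_j^{\min}$ and $q_j:=w_jl_j^{\max}$ data units.
- Under DRR with a fixed cyclic order, one quantum is the configured amount $q_j=q_j^{\min}\ge l_j^{\max}$.

In both cases a packet is at most one quantum, and $q_j^{\min}d_j(s,t)\le D_j(s,t)\le q_jd_j(s,t)$.

We choose units such that **$C=1$ and $\max_jq_j=1$**. The *weight* of a set $F$ of flows is $q(F):=\sum_{j\in F}q_j$. The *cross-load*, the *nominal cross-load* and the *packet size range* are
$$\rho:=\sum_{j\ne i}\mathbb EA_j[0,1),\qquad \bar\rho:=\sum_{j\ne i}q_j\,\mathbb Ea_j[0,1),\qquad\theta:=\max_j\frac{q_j}{q_j^{\min}}.$$
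We have $\rho\le\bar\rho\le\theta\rho$. In particular, $\bar\rho=\rho$ for DRR, and for (I)WRR with a fixed packet size per flow. We assume $\rho>0$. In all results, the loads may be replaced by upper bounds.

**Lemma 5 (Round Counter).** *Let $\kappa=2$ for (I)WRR and $\kappa=3$ for DRR. There is a continuous nondecreasing function $V$ such that, for all $j$ and $s\le t$,*
$$d_j(s,t)\le V(s,t)+\kappa,\tag{1}$$
$$d_j(s,t)\ge V(s,t)-\kappa\quad\text{if $f_j$ is backlogged in }(s,t].\tag{2}$$

*Proof.* Cut the rounds at the ends of busy periods and discard those of zero duration. Let $V$ grow linearly by one over each round and stay constant otherwise. At most $V(s,t)+2$ rounds meet $(s,t)$. If $f_j$ is backlogged in $(s,t]$, at least $V(s,t)-2$ complete rounds lie inside $(s,t)$.

Under (I)WRR, a flow sends at most one quantum per round, and exactly one in a complete round in which it stays backlogged. Under DRR, the deficit changes the total over consecutive rounds by at most one quantum. ∎

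Inequalities (1) and (2) are all that we use about the order of service.

**Definition 6 (Regular Server).** A server is *$(\tau,h)$-regular at $t$* if $V(s,t)\ge(t-s)/\tau-h$ for every $s\le t$ such that the server is busy in $(s,t]$.

By (2), regularity at $t$ gives, for every backlogged period $(s,t]$ of $f_i$,
$$D_i(s,t)\ge\beta_{R,T}(t-s)\quad\text{with}\quad R=q_i^{\min}/\tau,\quad T=(h+\kappa)\tau.\tag{3}$$

### 3.2 Earlier analyses

The traffic-agnostic curves of [BBLC18, TLBB21] have the long-term rate $q_i^{\min}/(q_i^{\min}+\sum_{j\ne i}q_j)$. The traffic-aware curves for generalized processor sharing (GPS) [PG93, BL18], DRR [Bou21, TLB21] and WRR [CNS-E, Bou] subtract arrival curves of cross-flows, and hence their bursts.

Stochastic network calculus replaces bursts by tail or moment bounds [ZTK95, LBL07], and its results depend on these. The same holds for the bounds on independent regulated flows in [VLB03]. Heavy-tailed cross-traffic is covered in [LBC09], for a flow of lowest priority and with power-law violation probabilities.

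Closest to our results is the work on flow-level models. The number of jobs in an M/G/1 processor-sharing queue is geometric for every job size distribution [Kel79]. Kortebi et al. [KMOR05] found, from traces and a model with Poisson session arrivals, that the number of active flows in a fair scheduler does not grow with the link rate. Bonald and Roberts [BR12] argued, also for Poisson session arrivals, that Erlang's delay formula bounds the probability that the max-min fair rate falls below $C/k$. That formula decays like $e^{-kI(\rho)}$, up to polynomial factors.

The exponent $I(\rho)$ is therefore not new. What is new, to our knowledge, is that it holds for all independent stationary traffic, for packet schedulers, in the form of a service curve, and in networks.

### 3.3 The case of independent cross-traffic

Fix $\tau>0$. We feed a copy of each flow into a private *reference queue* that serves one quantum per $\tau$ time units. Its output and its busy indicator are
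$$o_j:=a_j\otimes\beta_{1/\tau,0},\qquad\chi_j(u):=\mathbf 1_{\{o_j(u)<a_j(u)\}},\qquad\text{so that}\quad o_j(s,t)=\frac1\tau\int_s^t\chi_j.$$

Comparison with private queues is a known device for GPS [ZTK95, BL18], where the private rates sum to at most $C$. Our rates may sum to far more than $C$. We rely instead on the fact that few reference queues are busy at the same time. If $f_j$ comes directly from its source, then $\chi_j(u)=1$ implies $a_j^*(u)>1/\tau$. Hence
$$\sum_jq_j\chi_j(u)\le W_\tau(u):=1+\sum_{j\ne i}q_j\mathbf 1_{\{a_j^*(u)>1/\tau\}}.\tag{4}$$

**Lemma 7 (Active Weight).** *The process $W_\tau$ is stationary, and for $\lambda\ge0$,*
$$\mathbb E\,e^{\lambda(W_\tau(u)-1)}\le\exp\big(\bar\rho\tau(e^\lambda-1)\big).$$

*Proof.* The indicators in (4) are independent stationary processes. By Lemma 4, the $j$-th has mean at most $\tau\,\mathbb Ea_j[0,1)$. Finally, $e^{\lambda q_j}-1\le q_j(e^\lambda-1)$ because $q_j\le1$. ∎

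Burstiness determines how long a reference queue stays busy, but it does not enter this bound.

## 4 New Service Curves for (Interleaved) Weighted Round Robin

### 4.1 A sample-path lemma

A slow server need not see many busy reference queues at the same moment, since flows may have fallen behind their references arbitrarily long ago. The next lemma accounts for this. It holds for arbitrary arrivals.

**Lemma 8 (Slow Rounds Need Busy Reference Queues).** *Let $0<\delta\le\frac12$ and $h\ge2\kappa/\delta$. Suppose that the server is not $(\tau,h)$-regular at $t$, and put $t':=t+\kappa\tau$. Then there are $L>0$ and closed intervals $G_1,\dots,G_M\subset[t'-L,t']$ with the following properties. Each has length at least $h\tau/2$, and those whose indices have the same parity have disjoint interiors. Their total length $\Lambda$ satisfies*
$$\Lambda\ge\delta L\qquad\text{and}\qquad\sum_{m}\int_{G_m}\sum_jq_j\chi_j\ \ge\ (1-\delta)^2\tau\Lambda.\tag{5}$$

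*Proof.* **Step 1: Slow stretches.** Let $t_0$ be the start of the busy period containing $t$. Let $s^*$ maximize $(t-s)/\tau-V(s,t)$ over $s\in[t_0,t]$. The maximum exceeds $h$, and
$$V(u,s^*)\ge(s^*-u)/\tau\quad\text{for }u\in[t_0,s^*].\tag{6}$$

Put $\tau':=(1-\delta)\tau$ and $\varphi(u):=u/\tau'-V(u)$. Among all finite sequences $s^*\le s_1\le t_1\le s_2\le\dots\le t_M\le t$, choose one that maximizes
$$\Gamma:=\sum_m\big(\varphi(t_m)-\varphi(s_m)-h\big).$$
(The maximum is known as the upward truncated variation of $\varphi$ [Łoc11].) Negative terms can be deleted, and a nonnegative term has $t_m-s_m\ge h\tau'$. So a maximizer exists by compactness, and all its stretches $[s_m,t_m]$ have at least this length.

The single stretch $[s^*,t]$ shows that $\Gamma>(t-s^*)(1/\tau'-1/\tau)=\delta(t-s^*)/\tau'$. Hence $M\ge1$ and
$$\sum_m(t_m-s_m)\ge\tau'\Gamma>\delta(t-s^*).\tag{7}$$
Moving $t_m$ or $s_m$ to the left cannot increase $\Gamma$. Together with (6) for $m=1$, this gives
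$$V(u,t_m)\le(t_m-u)/\tau'\quad\text{for }u\in[s_m,t_m],\tag{8}$$
$$V(u,s_m)\ge(s_m-u)/\tau\quad\text{for }u\in[t_{m-1},s_m].\tag{9}$$
We set $G_m:=[s_m-\kappa\tau,\,t_m+\kappa\tau]$ and $L:=t-s^*+2\kappa\tau$.

**Step 2: Between the stretches.** Fix a flow $f_j$, and let $z_m:=[o_j(t_m)-d_j(t_m)]^+$ be its lag behind its reference. We have $z_0=0$, since the server is empty at $t_0$.

Let $u$ be the last time in $[t_{m-1},s_m]$ with $d_j(u)=a_j(u)$, or $u=t_{m-1}$ if there is none. In both cases $d_j(u)\ge o_j(u)-z_{m-1}$. By (2) and (9),
$$d_j(u,s_m)\ge[(s_m-u)/\tau-\kappa]^+\ge o_j(s_m-\kappa\tau)-o_j(u).$$
Therefore
$$d_j(s_m)\ge o_j(s_m-\kappa\tau)-z_{m-1}.\tag{10}$$

**Step 3: Within a stretch.** We claim that
$$d_j(s_m,t_m)+z_m-z_{m-1}\le\frac1{\tau'}\int_{G_m}\chi_j.\tag{11}$$

- If $z_m>0$, the left side equals $o_j(t_m)-d_j(s_m)-z_{m-1}$. By (10), this is at most $o_j(s_m-\kappa\tau,t_m)$, and (11) follows.
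- If $z_m=0$ and $\chi_j=1$ throughout $[s_m,t_m+\kappa\tau]$, then (1) and (8) give $d_j(s_m,t_m)\le(t_m+\kappa\tau-s_m)/\tau'$, and (11) follows.
- Otherwise $z_m=0$, and there is a last $u\in[s_m,t_m+\kappa\tau]$ with $o_j(u)=a_j(u)$. Then $d_j(t_m)\le o_j(u)+(t_m+\kappa\tau-u)/\tau'$. For $u\ge t_m$ this follows from $d_j\le a_j$, and for $u<t_m$ we also use (1) and (8). Subtracting (10) gives (11), because $\chi_j=1$ on $(u,t_m+\kappa\tau]$.

**Step 4: Summation.** We sum (11) over $m$, so that the lags telescope. Then we multiply by $q_j$ and sum over $j$. As the server is busy,
$$\sum_m(t_m-s_m)\le\frac1{\tau'}\sum_m\int_{G_m}\sum_jq_j\chi_j.$$
Moreover, $2\kappa\tau\le\delta h\tau\le\frac{\delta}{1-\delta}(t_m-s_m)$. This yields $t_m-s_m\ge(1-\delta)|G_m|$, and hence the second part of (5). It also yields $t_m-s_m\ge2\kappa\tau$, and hence the disjointness. The first part of (5) follows from (7). ∎

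### 4.2 The optimal residual rate

**Theorem 9 (Burst-Independent Strict Leftover Service Curve).** *Consider a WRR, IWRR or DRR server with independent stationary cross-traffic of nominal load $\bar\rho<1$. Let $0<\delta\le\frac12$ and $\tau>0$ satisfy $k:=(1-\delta)^2\tau-1>\bar\rho\tau$. Then $\beta_{R,T}$ is an $\varepsilon$-strict service curve for $f_i$, where*
$$R=\frac{q_i^{\min}}\tau,\qquad T=\kappa\Big(1+\frac2\delta\Big)\tau,\qquad\varepsilon=\frac2\delta\,e^{-kI(\bar\rho\tau/k)}.$$

*Proof.* Let $e^\lambda:=k/(\bar\rho\tau)$ and $X:=e^{\lambda(W_\tau-1-k)}$. Lemma 7 gives $\mathbb EX\le e^{-kI(\bar\rho\tau/k)}$.

Suppose that the server is not $(\tau,2\kappa/\delta)$-regular at $t$. Since $X\ge1+\lambda(W_\tau-1-k)$, inequalities (4) and (5) give
$$2\int_{t'-L}^{t'}X\ \ge\ \sum_m\int_{G_m}X\ \ge\ \Lambda\ \ge\ \delta L.$$
Thus $X^*(t+\kappa\tau)\ge\delta/2$. By Lemma 4, this has probability at most $\varepsilon$. The claim follows from (3). ∎

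The exceptional event depends on the cross-traffic alone, which is why $f_i$ may be arbitrary. For small fixed $\delta$, both $1/R$ and $T$ grow linearly in $\ln(1/\varepsilon)$. Letting $\delta$ shrink makes the rate optimal, at the price of a larger latency.

**Theorem 10 (Optimality of the Rate).** *Consider plain round robin with unit weights and unit packets, and fix $\rho\in(0,1)$. Let $R^*(\varepsilon)$ be the supremum of all $R$ for which some $\beta_{R,T}$ is an $\varepsilon$-strict service curve for every flow of interest and all independent stationary cross-traffic of load at most $\rho$, with any number of flows. Then, as $\varepsilon\to0$,*
$$\frac1{R^*(\varepsilon)}=\frac{\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))}{I(\rho)}.$$

*Proof.* Take $\tau>3/(1-\rho)$ and $\delta=1/\tau$ in Theorem 9, so that $k\ge\tau-3$. We have $kI(\rho\tau/k)=\max_\lambda\{\lambda k-\rho\tau(e^\lambda-1)\}$. Inserting $\lambda=\ln(1/\rho)$ shows that the rate $q_i^{\min}/\tau=1/\tau$ is guaranteed with
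$$\varepsilon\le2\tau\rho^{-3}e^{-\tau I(\rho)}.\tag{12}$$
It remains to show that, for each integer $k\ge1$, any $R>1/k$ and any $T$ require
$$\varepsilon\ge e^{-\rho k}\frac{(\rho k)^k}{k!}\ge\frac{e^{-kI(\rho)}}{e\sqrt k}.\tag{13}$$

As in Erlang's model, we use flows with a common peak rate. Choose $t$ with $R(t-T)>t/k+3k+4$, and let $f_i$ send more than $t$ packets at time $0$. Take $\nu>k$ periodic cross-flows with period $\nu m/\rho$ and independent uniform phases. In each period, each of them sends a train of $m$ packets spaced $k$ apart. The cross-load is $\rho$.

As $m\to\infty$, the probability that a train of a given flow spans $[0,t]$ tends to $\rho k/\nu$. Letting $\nu\to\infty$ afterwards, the probability that exactly $k$ flows have such a train tends to the middle term of (13). We show that the service curve is violated on this event.

Each of the $k$ flows has $a_j(u)\ge u/k-1$ on $[0,t]$. Let $s$ maximize $V(0,u)-u/k$ over $u\in[0,t]$. Then $V(u,s)\ge(s-u)/k$ for $u\in[0,s]$, and $V(s,t)\le(t-s)/k$. Applying (2) from the last time $u\le s$ at which queue $j$ is empty gives $d_j(s)\ge s/k-3$.

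The $k$ flows thus leave $d_i(s)\le3k$, and (2) gives $V(0,s)\le3k+2$. By (1), $d_i(t)\le t/k+3k+4<R(t-T)$. ∎

The bound (12) holds for every server in Theorem 9 with $\bar\rho=\rho$, which gives the rate stated in the introduction. Independence cannot be dropped. If $\nu$ cross-flows send large periodic bursts with a common phase, then $f_i$ is held to the rate $1/(\nu+1)$ for about a fraction $\rho$ of the time.

### 4.3 Variable packet sizes

Under (I)WRR with variable packet sizes, we may have $\rho<1\le\bar\rho$. A flow can then fall behind while sending small packets and later compete with large ones. The accounting in Lemma 8, which is done in quanta, no longer suffices. The guarantee nevertheless persists.

**Theorem 11 (Variable Packet Sizes).** *Consider a WRR or IWRR server with independent stationary cross-traffic of load $\rho<1$ and packet size range $\theta$. Put*
$$c:=\frac{1-\rho}6,\qquad J:=\Big\lceil\frac{128\,\theta}{c^2}\Big\rceil,\qquad h:=\frac{4\kappa}c.$$
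*For every $\tau>0$, the curve $\beta_{R,T}$ in (3) is an $\varepsilon$-strict service curve for $f_i$ with*
$$\varepsilon=(2+2^J)\exp\big(-c^3\,2^{-J}\tau\big).$$

For later use in networks, we allow packets to be delayed between their source and the server. Fix $\tau_1>0$ and put $\tau_m:=2^{m-1}\tau_1$. A flow is *punctual at $t$* if, for every $s\ge\tau_1$, all its packets generated in $[0,t-(1+c)s)$ reach the server before $t-s$.

**Lemma 12.** *With $c,J,h$ as above, there is an event $\mathcal E_t$ of probability at most $2e^{-c^3\tau_1/2}+2^Je^{-\tau_1}$, determined by the cross-traffic sources as seen from time $t$, outside of which the following holds. If there is a set $Z$ of flows with $q(Z)\le c\tau_1/2$ such that all other flows of the server are cross-flows and punctual at $t$, then the server is $(\tau_J,h)$-regular at $t$.*

*Proof of Theorem 11.* Choose $\tau_1$ such that $\tau_J=\tau$. If $\tau_1<2/c$, then $\varepsilon>1$ and there is nothing to prove. Otherwise, apply Lemma 12 with $Z=\{i\}$, and then (3). ∎

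*Proof of Lemma 12.* We show that a slow server requires ever more bursts on ever shorter time scales, and that such a cascade is unlikely.

**Step 1: Recent traffic.** Let $x:=1/(c\tau_1)$ and $Y(u):=x\cdot\#\{j\ne i:A_j^*(u)>x\}$. Feed the data that $f_j$ generates in $[t-(1+3c)s,t)$ into a queue of rate $x$. While this queue is backlogged, we have $A_j^*>x$. By time $t+cs$, it has served either everything or at least $xcs=s/\tau_1$. Hence, for all $s>0$,
$$\sum_{j\ne i}\min\big\{A_j[t-(1+3c)s,t),\ s/\tau_1\big\}\le\int_{t-(1+3c)s}^{t+cs}Y.\tag{14}$$

By Lemma 4, $Y/x$ is a sum of independent indicators with total mean at most $\rho/x$. Let $e^\lambda:=(\rho+c)/\rho$ and $X:=e^{\lambda(Y-\rho-c)/x}$. Using $I(y)\ge(1-y)^2/2$ for $y\le1$, we get
$$\mathbb EX\le\exp\Big(-\frac{\rho+c}x\,I\Big(\frac\rho{\rho+c}\Big)\Big)\le e^{-c^3\tau_1/2}.$$
We apply Lemma 4 to $X$ and to its time reversal, and use Jensen's inequality. Outside an event of probability at most $2e^{-c^3\tau_1/2}$, the average of $Y$ over every interval with an endpoint at $t$ is at most $\rho+c$. We include this event in $\mathcal E_t$. Outside it, the sum in (14) is at most $(1+4c)(\rho+c)s\le(1-c)s$.

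**Step 2: Irregularity forces a cascade.** A *cascade* consists of disjoint, possibly empty sets $F_1,\dots,F_J$ of cross-flows, and a window $\sigma_j>0$ for each of their members, such that

1. $\sigma_j>\sigma_{j'}$ whenever $j\in F_m$, $j'\in F_{m'}$ and $m<m'$;
2. $a_j[t-\sigma_j,t)>c\sigma_j/(2\tau_m)$ for $j\in F_m$;
3. $q(F_1\cup\dots\cup F_k)\ge c\tau_k/2$ for $k=1,\dots,J$.

Suppose that a set $Z$ as in the lemma exists, but the server is not $(\tau_J,h)$-regular at $t$. Let $s_0$ be the age of the busy period at $t$, and put $v(s):=V(t-s,t)$. For $1\le k\le J$, let $s_k$ be the largest $s\le s_0$ with $v(s)+h\le s/\tau_k$. Then $s_0\ge s_1\ge\dots\ge s_J\ge h\tau_J$.

Fix $k$. In $(t-s_k,t]$, the server sends $s_k$ data units. By (1), flow $f_j$ sends at most $q_js_k/\tau_k$ of them. In particular, the flows in $Z$ send at most $cs_k/2$.

For $j\notin Z$, let $t-\sigma$ be the last time up to $t-s_k$ at which queue $j$ is empty. By punctuality, everything that $f_j$ sends in $(t-\sigma,t]$ was generated in $[t-(1+c)\sigma,t)$. We call $f_j$ *old for $k$* if $\sigma>(1+c)s_k$.

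As $(1+c)^2\le1+3c$, Step 1 shows that the flows outside $Z$ that are not old send at most $(1-c)s_k$. So the old flows send at least $cs_k/2$, and their weight is at least $c\tau_k/2$.

For an old flow, $\sigma\in(s_m,s_{m-1}]$ for some $m\le k$. The choice of $s_m$ and $s_k$ gives
$$v(\sigma)-v(s_k)>\frac\sigma{\tau_m}-\frac{s_k}{\tau_k}\ge\frac c{1+c}\cdot\frac\sigma{\tau_m}.$$
Moreover, $\kappa=ch/4\le c\sigma/(4\tau_m)$. By (2) and $c\le1/6$,
$$a_j[t-(1+c)\sigma,t)>\Big(\frac c{1+c}-\frac c4\Big)\frac\sigma{\tau_m}\ge\frac{c\,(1+c)\sigma}{2\tau_m}.$$
For each flow that is old for some $k$, take the smallest $m$ that occurs in this way. Put the flow into $F_m$, with the corresponding window $\sigma_j:=(1+c)\sigma$. This is a cascade.

We include the existence of a cascade in $\mathcal E_t$. It remains to bound its probability by $2^Je^{-\tau_1}$.

**Step 3: Passing to martingales.** The windows can be taken rational. By monotone convergence, we may restrict them to $[2^{-\ell_0},2^{\ell_0-1}]$ for a fixed integer $\ell_0$. We use random dyadic grids, a standard tool of harmonic analysis.

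Let the $U_j$ be uniform on $(0,2^{\ell_0})$, independent of each other and of the traffic. Bisect $[t-U_j,\,t-U_j+2^{\ell_0})$ repeatedly, and let $Q_j(\ell)$ be the part of length $2^\ell$ that contains $t$. Let $X_j(\ell)$ be the number of quanta that $f_j$ generates in $Q_j(\ell)$, divided by $2^\ell$.

By stationarity, the source of $f_j$ as seen from $t-U_j$ is independent of $U_j$. Given this shifted source, each bisection picks either half with probability $\frac12$. Hence $X_j(\ell)$ is a martingale as $\ell$ decreases, with mean $\mathbb Ea_j[0,1)$. These martingales are mutually independent.

Put $y_m:=c/(8\tau_m)$. We scan the levels $\ell=\ell_0,\ell_0-1,\dots,-\ell_0$ and mark flows as follows.

- The current *stage* is the least $m\le J$ for which the marked weight is below $c\tau_m/4$. If there is no such $m$, the scan *succeeds* and stops.
- While some unmarked flow has $X_j(\ell)>y_m$, where $m$ is the current stage, we mark the first such flow and update the stage. When there is none, we move to the next level.

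Condition on traffic that contains a cascade, and fix one cascade. Define $\ell_j$ by $2\sigma_j\le2^{\ell_j}<4\sigma_j$. Call $j\in F_m$ *lucky* if $t$ lies in the right half of $Q_j(\ell_j)$. In that case $Q_j(\ell_j)\supset[t-\sigma_j,t)$, and so $X_j(\ell_j)>y_m$. Flows are lucky independently with probability $\frac12$. By symmetry, with probability at least $2^{-J}$, the lucky flows carry at least half the weight of every $F_m$.

On this event the scan succeeds. Suppose that it does not. We show by induction on $m$ that each lucky $j\in F_m$ is marked by the end of level $\ell_j$. By then, all lucky flows in $F_1,\dots,F_{m-1}$ are marked, because their levels are at least $\ell_j$. The stage is therefore at least $m$, and the level cannot end with $j$ unmarked. So all lucky flows get marked. They weigh at least $c\tau_J/4$, which is a contradiction. We conclude that
$$\mathbb P(\text{cascade})\le2^J\,\mathbb P(\text{success}).$$

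**Step 4: Success is unlikely.** Let $m(j)$ be the stage in which $j$ is marked. On success, the flows with $m(j)\le m$ weigh at least $c\tau_m/4$, for every $m\le J$. Since $y_{m(j)}\ge\sum_{m=m(j)}^Jy_m/2$, we obtain
$$\sum_{j\text{ marked}}q_jy_{m(j)}\ge\sum_{m=1}^J\frac{y_m}2\cdot\frac{c\tau_m}4=\frac{Jc^2}{64}\ge2\theta.$$

Consider the product $\prod_{j\ne i}(1+q_jX_j(\ell)/y_1)$, where each factor is frozen at the level at which its flow is marked. Freezing depends only on the levels already seen, and the next increments are conditionally independent. So the product is a martingale, with mean at most $e^{\bar\rho/y_1}\le e^{\theta/y_1}$.

On success, its final value is at least $2^{2\theta/y_1}$, because $1+z\ge2^z$ on $[0,1]$. By Markov's inequality and $1/y_1\ge48\tau_1$, success has probability at most $(e/4)^{\theta/y_1}\le e^{-\tau_1}$. ∎

### 4.4 Feed-forward networks

We now consider $N$ unit-rate servers with the same type of scheduler. Each server has a *depth* in $\{1,\dots,H\}$, and depths increase strictly along every route. A packet reaches the next server when its transmission ends. Each flow has the same weight, or DRR quantum, at all servers of its route. The loads of a server and its process $W_\tau$ are formed from the *sources* of the cross-flows routed through it.

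A *bad set* is a random subset of $\mathbb R$ that is determined by the cross-traffic sources and shifts along with them. It is therefore stationary. Its *risk* is the probability that it contains a given time.

The next lemma gives up a fraction of the rate in order to concatenate servers, as is common in stochastic network calculus [CBL06].

**Lemma 13 (Concatenation).** *Let $f_j$, with source process $a_j$, traverse at most $H$ servers that are $(\tau,h)$-regular at all times outside a set $\mathcal B$. Let $\tilde a_j$ be its arrival process behind them. For $0<\delta<1$, put*
$$\hat\tau:=\frac\tau{1-\delta},\qquad T:=H(h+\kappa+1)\hat\tau,\qquad\tilde o_j:=\tilde a_j\otimes\beta_{1/\tau,0},\qquad\hat o_j:=a_j\otimes\beta_{1/\hat\tau,0}.$$
*Then $\tilde a_j(u)\ge\tilde o_j(u)\ge\hat o_j(u-T)$ for every $u$ outside $\mathcal B':=\{\mathcal B^*>\delta\}$.*

*Proof.* Let $a^{(0)}=a_j,\dots,a^{(P)}=\tilde a_j$ be the successive arrival processes. Fix $\zeta>0$ and any $u_P\le u$. Given $u_p$, choose $u_p'<u_p$ outside $\mathcal B$ such that $(u_p',u_p)\setminus\mathcal B$ has measure at most $\zeta$. This is possible because $\mathcal B^*(u)<1$. Let $u_{p-1}$ be the last time up to $u_p'$ at which the flow's queue at the $p$-th server is empty.

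At most one quantum belongs to a packet in transmission. So regularity and (2) give
$$a^{(p)}(u_p)\ge a^{(p-1)}(u_{p-1})+\big[(u_p'-u_{p-1})/\tau-h-\kappa-1\big]^+.$$
The skipped intervals $(u_p',u_p)$ have total length at most $\delta(u-u_0)+H\zeta$. Summing over $p$, we obtain
$$\tilde a_j(u_P)+\frac{u-u_P}\tau\ \ge\ a_j(u_0)+\frac{[u-T-u_0]^+}{\hat\tau}-\frac{H\zeta}\tau\ \ge\ \hat o_j(u-T)-\frac{H\zeta}\tau.$$
Now let $\zeta\to0$ and take the infimum over $u_P$. ∎

**Theorem 14 (End-to-End Service Curve).** *Consider such a network with independent stationary cross-traffic sources.*

1. *Let every server have cross-load at most $\rho<1$. There are $\gamma,K,T_0>0$, depending only on $\rho$, $\theta$ and $H$, such that for every $\tau\ge1$ the route of $f_i$ offers the $\varepsilon$-service curve*
$$\beta_{q_i^{\min}/\tau,\ T_0\tau}\qquad\text{with}\qquad\varepsilon=KNe^{-\gamma\tau}.$$
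2. *If every server has nominal cross-load at most $\bar\rho<1$, the same holds for every $\gamma\in(0,I(\bar\rho))$, with $K$ and $T_0$ depending only on $\gamma$, $\bar\rho$ and $H$.*

*Proof.* In each part, we fix $\delta$ and prove the following claim by induction on $g$:

> For every $\tau\ge1$, all servers of depth at most $g$ are $(\tau,h)$-regular outside a bad set of risk at most $KNe^{-\gamma\hat\tau}$.

The constants $h$ and $K$, and in part 1 also $\gamma$, may change with $g$. Any bounded range of $\tau$ can be covered by enlarging $K$. For $g=0$, the empty set works.

The case $g=H$ implies the theorem. Indeed, Lemma 13 gives $f_i$ the curve $\beta_{1/\hat\tau,T}$, in quanta, at all times outside $\mathcal B'$. By Lemma 4, the risk of $\mathcal B'$ is at most $1/\delta$ times that of $\mathcal B$. Each quantum holds at least $q_i^{\min}$ data units, and it remains to rename $\hat\tau$ as $\tau$.

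For the induction step, let $\mathcal B$ be the bad set for the depths below $g$, and let $\varepsilon_0$ be its risk. Fix a server of depth $g$. We use the notation of Lemma 13 for the flows arriving there.

**Proof of 1.** Take $\delta=\frac12$, and take $c,J,h$ from Theorem 11. Let $\tau_1:=K_1\tau$. By Lemma 7, we can choose the constant $K_1$ so large that
$$T\le c\tau_1/3\qquad\text{and}\qquad\mathbb P\big(W_{8\tau/c}(t)>c\tau_1/2\big)\le e^{-\tau}.$$
Suppose that $W_{8\tau/c}(t)\le c\tau_1/2$ and $(\mathcal B')^*(t)\le c/4$. Let $Z$ consist of $f_i$ and the cross-flows of this server with $a_j^*(t)>c/(8\tau)$. Then $q(Z)\le c\tau_1/2$.

We check that every other flow is punctual. Let $s\ge\tau_1$. Since $\frac c4(1+\frac c3)<\frac c3$, the interval $[t-(1+c/3)s,\,t-s]$ contains a time outside $\mathcal B'$. Lemma 13 thus gives $\tilde a_j(t-s)\ge\hat o_j(u_1)$, where $u_1:=t-(1+2c/3)s$.

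For $u_0<t-(1+c)s$, we have $u_1-u_0\ge c(t-u_0)/4$. As $j\notin Z$, it follows that $a_j(u_0,t)\le(u_1-u_0)/(2\tau)$. So every term in the infimum defining $\hat o_j(u_1)$ is at least $a_j(t-(1+c)s)$. Hence $\tilde a_j(t-s)\ge a_j(t-(1+c)s)$, which is punctuality, as each flow stays in order.

By Lemma 12, the server is $(2^{J-1}K_1\tau,h)$-regular at $t$ unless $\mathcal E_t$ occurs. We add to $\mathcal B$ all times excluded in this argument, for all servers of depth $g$. The new risk is at most
$$\Big(1+\frac8c\Big)\varepsilon_0+N\big(e^{-\tau}+2e^{-c^3\tau_1/2}+2^Je^{-\tau_1}\big).$$
Regularity is preserved when $\tau$ or $h$ grows. Rescaling $\tau$ by the constant $2^{J-1}K_1$ therefore completes the step.

**Proof of 2.** Let $\lambda:=\ln(1/\bar\rho)$. Choose $\delta<\frac14$ so small that $(1-\delta)(1-4\delta)\lambda-(1-\bar\rho)\ge\gamma$. Put
$$k:=(1-4\delta)\tau,\qquad Y:=[W_{\hat\tau}-k]^+,\qquad\zeta:=\delta^2/16.$$
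By Lemma 7,
$$\mathbb EY\le\lambda^{-1}\,\mathbb Ee^{\lambda(W_{\hat\tau}-k)}\le\lambda^{-1}e^\lambda e^{-\gamma\hat\tau}.$$

Let $\tilde\chi_j$ and $\hat\chi_j$ be the busy indicators that belong to $\tilde o_j$ and $\hat o_j$. For $u\notin\mathcal B'$ and $u'\ge u$, we claim that $\int_u^{u'}\tilde\chi_j\le\int_{u-T}^{u'}\hat\chi_j$. This is clear if $\hat\chi_j=1$ throughout $[u,u']$. Otherwise, let $u''$ be the last time in $[u,u']$ with $\hat o_j(u'')=a_j(u'')$. Lemma 13 and $\tilde o_j\le a_j$ give
$$\int_u^{u''}\tilde\chi_j=\tau\,\tilde o_j(u,u'')\le\tau\,\hat o_j(u-T,u'')\le\int_{u-T}^{u''}\hat\chi_j,$$
and $\hat\chi_j=1$ on $(u'',u']$. This proves the claim. By (4),
$$\int_u^{u'}\sum_jq_j\tilde\chi_j\le\int_{u-T}^{u'}(k+Y)\qquad\text{for }u\notin\mathcal B'.\tag{15}$$

Let $h':=2T/(\delta\tau)$. This constant does not depend on $\tau$, and it exceeds both $h$ and $2\kappa/\delta$. Put $t':=t+\kappa\tau$. We show that the server is $(\tau,h')$-regular at $t$ whenever
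$$(\mathcal B')^*(t')\le\zeta\qquad\text{and}\qquad Y^*(t')\le\zeta\tau.\tag{16}$$

Suppose that it is not. Lemma 8, applied to the arrivals $\tilde a_j$, gives intervals $G_m$ of length at least $T/\delta$. Consider those of one parity, and let $\Lambda'$ be their total length. Move each left endpoint back to the nearest point outside the open set $\mathcal B'$, and merge intervals that meet. By (16), the resulting disjoint intervals lie in $[t'-2L,t']$ and have total length at most $\Lambda'+2\zeta L$.

Now extend each of them to the left by $T\le L$. This multiplies the total length by at most $1+\delta$. The extended intervals lie in $[t'-3L,t']$ and cover no point more than twice. By (15) and (16), this parity contributes at most
$$k(1+\delta)(\Lambda'+2\zeta L)+6\zeta\tau L\le(1-3\delta)\tau\Lambda'+8\zeta\tau L$$
to the sum in (5). As $\delta L\le\Lambda$, both parities together contribute at most $(1-2\delta)\tau\Lambda$. This contradicts (5).

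We add to $\mathcal B$ all times $t$ at which (16) fails for some server of depth $g$. By Lemma 4, the new risk is at most
$$\varepsilon_0+\frac{\varepsilon_0}{\delta\zeta}+\frac{Ne^\lambda}{\lambda\zeta}\,e^{-\gamma\hat\tau},$$
which completes the step. ∎

For fixed packet sizes and for DRR, the dependence created inside a given feed-forward network thus does not lower the exponent $I(\rho)$.

## 5 Numerical Evaluation

We consider plain round robin with equal packets and $\varepsilon=10^{-6}$. Table 1 lists rates that Theorem 9 guarantees with $\delta=0.02$, for which $T=202\,\tau$. It also lists rates that, by (13), no guarantee valid for all $n$ can exceed at any latency.

| Cross-load $\rho$ | Guaranteed rate | Upper limit |
|---|---|---|
| 0.3 | $C/43$ | $C/22$ |
| 0.5 | $C/115$ | $C/55$ |
| 0.7 | $C/435$ | $C/180$ |
| 0.9 | $C/9400$ | $C/1690$ |

*Table 1: Residual rates for any number of independent stationary cross-flows.*

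As an example, take a 10 Gbit/s link with 1500-byte packets and $\rho=0.7$. As in the experiments of [CNS22], let the flow of interest have a burst of 3 Mbit and a rate of 7 Mbit/s. Theorems 2 and 9 give a residual rate of about 23 Mbit/s and a delay bound of 0.24 s, for every $n$ and all cross-traffic bursts.

In the deterministic worst case, if each cross-flow may send a burst of the same size, the delay reaches about 0.3 s for $n=10^3$, 3 s for $n=10^4$ and 30 s for $n=10^5$. For $n\le435$, on the other hand, the traffic-agnostic curve is the better one. Our bounds are meant for links with many flows.

## 6 Conclusion

We have shown that, for independent stationary cross-traffic, round-robin schedulers offer stochastic service curves that depend neither on the number of cross-flows nor on their bursts. For fixed packet sizes and for DRR, the violation probability decays with the exponent $\rho-1-\ln\rho$, which is optimal for plain round robin. For (I)WRR with variable packet sizes, it decays exponentially at every load below one. Both statements carry over to feed-forward networks with equal link rates and route-wide weights.

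Several questions remain open. When $\bar\rho\ge1$, we prove only that the exponent is positive, and its true dependence on $\rho$ and $\theta$ is unknown. We have not optimized the latencies or their growth with the network depth. Cyclic networks and cross-flows that react to congestion are not covered.
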